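# External Binary Search Trees: Self-Balancing under Uniform Random Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several widely used lock-free search trees are external: they keep their keys in the leaves, and they never rebalance. Their performance is usually estimated by treating them as random binary search trees, of mean depth about $2\ln R$ on a range of $R$ keys. We show that insertions and deletions drive them away from this model and towards perfect balance.

We consider updates that are applied one at a time to uniformly chosen keys, each being an insertion with a fixed probability in $(0,1)$. In the steady state, the expected mean depth is $(1+o(1))\log_2R$, which is asymptotically optimal, and the height is $O(\log R)$ with high probability. We also determine how slowly this state is approached. Over a run of $T$ updates per key that starts from a random tree, the time average of the expected mean depth is
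$$2\ln(R/L)+(1+o(1))\log_2L,\qquad L=\min(R,\ln T)\to\infty .$$
The results hold for every rule that chooses a new routing key from the two keys that it separates.

## I. Introduction

An external binary search tree stores keys in its leaves and uses internal nodes only for routing. An insertion splits a leaf, and a deletion removes a leaf together with its parent. Both changes are local, which suits concurrency. The lock-free trees of Ellen et al. [2] and of Natarajan and Mittal [3] perform these two changes and no rotations.

The cost of an operation is governed by the length of its search path, so a performance model needs the shape of the tree. Atalar, Renaud-Goud and Tsigas [1] predict throughput under a memoryless, stationary workload. For the external tree they adopt the random permutation model, and they keep it when keys are inserted and deleted indefinitely. That model is justified for insertions alone. To our knowledge, not even a logarithmic bound on the depth was known after an unlimited number of updates.

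In this paper, we determine the mean depth under the workload of [1] with uniform key selection and updates applied one at a time. The tree balances itself. In the steady state, with high probability, every node that covers more than $C\log R$ possible keys splits them almost exactly in half. The random permutation model then overestimates the mean depth by a factor $2\ln2\approx1.39$.

The effect is slow. During a run of $T\le e^R$ updates per key from a random tree, the time-averaged depth drops by $(2-1/\ln2+o(1))\ln\ln T$. For runs of polynomial length, this proves the depth used in [1] correct to leading order.

The mechanism is selection. An internal node disappears only when one of its two subtrees loses all its keys, so its lifetime is exponential in its shorter side. This favours central nodes, but it does not settle the question. A node is born at the bottom and must outlive all its ancestors to become the root, which is exponentially unlikely. Most of the work lies in showing that the lifetime wins.

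Section II reviews earlier work, and Section III gives the model and the theorems. Section IV develops the framework and a first balance property. Section V locates the root, and Section VI derives the depth.

## II. Related Work

Deletions have long been studied for *internal* search trees. Hibbard [7] introduced the standard algorithm, and Knott [8] noticed that mixing it with insertions destroys randomness. Jonassen and Knuth [9] solved the case of three keys. In the simulations of Eppinger [10], one-sided deletion eventually makes the tree worse than random, and symmetric deletion makes it somewhat better. Culberson and Munro [11] analysed a degeneration to depth of order $\sqrt n$ in a model where the deleted key is reinserted. In those trees a deletion moves a separating key. In an external tree separators never move, and the dynamics are different.

For concurrent trees, Ellen et al. [4] bound the amortized cost in terms of the height and the contention. Aspnes and Ruppert [5] and Giakkoupis and Woelfel [6] bound the depth under concurrent random insertions, without deletions.

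Treaps [12] enforce the random permutation model by rotations. Deletion without rebalancing is analysed in [13] for B-trees and in [14] for binary trees, but those structures still rebalance on insertion.

Two earlier ideas appear in our proof. The condition that no subtree is larger than its uncle is the one that Gonnet's trees [15] maintain by rotations. Comparing rare transitions on an exponential scale is in the spirit of Freidlin and Wentzell [16]. We need no theorem from either work.

## III. Problem Statement

**Workload.** The keys are $1,\dots,R$, and $q\in(0,1)$ is fixed. Each key is selected at the rings of its own Poisson clock of rate 1. The operation is an Insert with probability $q$ and a Delete otherwise. Inserting a present key or deleting an absent key has no effect. Updates are instantaneous, and one unit of time corresponds to one update per key on average.

The key set is *stationary* when the keys are present independently with probability $q$. An interval of $m$ keys is then *empty*, meaning that all its keys are absent, with probability $e^{-\lambda m}$, where $\lambda=-\ln(1-q)$.

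**Tree.** Every node has an *interval* of keys, present or not, whose size is the *length* of the node. The root has $(0,R]$. An internal node with interval $(a,b]$ has an integer *cut* $c$. Its two *sides* $(a,c]$ and $(c,b]$ are the intervals of its children.

- Insert$(k)$ finds the leaf $k'$ whose interval contains $k$. It replaces this leaf by an internal node with leaves $k,k'$ and a cut satisfying $\min(k,k')\le c<\max(k,k')$. In an empty tree, it creates a leaf.
- Delete$(k)$ removes the leaf $k$ and its parent, if there is one. The sibling takes the parent's place.

The cut is chosen by a *split rule*, which may be any function of $(k,k')$ and fresh randomness. The trees of [2], [3] use $c=\max(k,k')-1$. The class of split rules is closed under translation and reflection. The empty tree is reachable from every state, so there is a unique stationary law, the *steady state*.

**Depth.** The *mean depth* is the number of internal nodes on the search path of $k$, averaged over all $R$ keys.

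The *random initial tree* is defined as follows. Give the keys independent priorities, uniform in $[0,1]$, and make a key present if its priority exceeds $1-q$. Each present key $j$ except the smallest contributes the cut $j-1$, and higher priorities lie above lower ones. This is the random permutation model.

Let $D(R,T)$ be the expected mean depth, averaged over the time interval $[0,T]$, when the run starts from this tree.

**Theorem 1.** *Let $L=\min(R,\ln T)$. As $L\to\infty$, uniformly in $R$, $T$ and the split rule,*
$$D(R,T)=2\ln(R/L)+(1+o(1))\log_2L .$$
*In the steady state, the expected mean depth is $(1+o(1))\log_2R$.*

Call an internal node of length $\ell$ *$\varepsilon$-unbalanced* if its cut is more than $\varepsilon\ell$ away from the middle of its interval.

**Theorem 2.** *For every $\varepsilon>0$ there are $c,\ell_0>0$ with the following property. Start from any tree on a stationary key set, with any split rule. Let $I$ be an interval of length $\ell$, where $\ell_0\le\ell\le\ln T/(200\lambda)$. The probability that $I$ is the interval of an $\varepsilon$-unbalanced node, averaged over $[0,T]$, is at most $e^{-c\ell}$.*

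*In the steady state, with probability $1-o(1)$, no node longer than $C\ln R$ is $\varepsilon$-unbalanced, and the height is $O(\log R)$.*

Constants may depend on $q$ and on tolerances such as $\varepsilon$. They never depend on $R$, $T$, the split rule or the initial tree. We omit roundings that affect only constants.

## IV. Framework

For an ancestor of a node $v$, the *inner* side is the one that contains the interval of $v$, and the *outer* side is the other one. Three facts follow from the update rules.

1. An internal node keeps its cut, and its sides can only grow. It is removed exactly when one side becomes empty. It never gains an ancestor.
2. Each end of the interval of $v$ is an end of the key range or the cut of an ancestor. While $v$ survives, that end moves only when the ancestor's outer side becomes empty. It then moves by the length of that side.
3. While $I$ remains the interval of a node, the subtree there evolves as a tree on the key range $I$.

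### A. Event Probabilities

**Lemma 1.** *Let $J$ be a set of at most $n$ keys, with $n\ge2$, and let $\tau=\ln(2n)$. From any initial state:*

*(a) At time $\tau$, every configuration of $J$ has at least half its stationary probability. Hence $J$ avoids being empty throughout $[0,t]$ with probability at most $\exp(-\lfloor t/\tau\rfloor e^{-\lambda|J|}/2)$.*

*(b) If $s\ge\tau$, or if the key set is stationary, $J$ is empty at some time in $[s,s+t]$ with probability at most $C(1+nt)e^{-\lambda|J|}$.*

*(c) If $J$ is nonempty, it stays nonempty during $[0,t]$ with probability at least $n^{-C}\exp(-n^Cte^{-\lambda|J|})$.*

*Proof.* All clocks of $J$ ring before $\tau$ with probability at least $(1-1/2n)^n\ge1/2$. This gives (a).

After time $\tau$, each key is absent with probability at most $1-q+1/2n$. So $J$ is empty with probability at most $Ce^{-\lambda|J|}$, and transitions that empty it occur at expected rate at most $Cne^{-\lambda|J|}$. This gives (b).

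For (c), require that the clock of one present key does not ring before $\tau$, and apply (b) to the other keys. Then $J$ stays nonempty until $\max(\tau,ce^{\lambda|J|}/n)$ with probability at least $1/4n$. Iterate with the Markov property. ∎

To *hold* a key is to require that its clock does not ring for a time $O(\tau)$.

A node is *$m$-stable* if both its sides have length at least $m$. To *protect* it, we hold one present key in each side until time $\tau$. From then on, we require that the two intervals of $m$ keys next to its cut stay nonempty. For $m\le n$, protection for a time $n^{-C}e^{\lambda m}$ has probability at least $n^{-C'}$, and we say that it has *polynomial cost*. Requirements on disjoint sets of keys are independent.

### B. Occupation Measure

For the tree process $(\xi_t)$, any initial law and a *horizon* $T$, put
$$\mu(A)=\int_0^\infty T^{-1}e^{-t/T}\,\mathbb P(\xi_t\in A)\,dt .$$
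The average of $\mathbb P(\xi_t\in A)$ over $[0,T]$ is at most $e\,\mu(A)$. If $p_t$ is the transition kernel, then
$$\mu p_t\le e^{t/T}\mu. \tag{1}$$
These statements and the next lemma also hold for the process killed when the tree becomes empty.

**Lemma 2.** *Let $A$ and $B$ be disjoint sets of states, and let $t_0+S\le T$. Suppose that from every state of $B$, with probability at least $p$, the process lies in $A$ throughout $[t_0,t_0+S]$. Then $\mu(A)\ge pS\,\mu(B)/(e\,t_0)$.*

*Proof.* Call $t$ successful if $\xi_t\in B$ and the process lies in $A$ throughout $[t+t_0,t+t_0+S]$. Two successful times whose periods contain a common time $s$ differ by less than $t_0$. Otherwise the later one would lie in the period of the earlier one. Hence
$$t_0\,\mathbf 1(\xi_s\in A)\ge\int\mathbf 1(t\text{ successful},\ t_0\le s-t\le t_0+S)\,dt .$$
Multiply by $T^{-1}e^{-s/T}$, integrate over $s$ and take expectations. ∎

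Taking for $A$ the complement of $B$ gives $\mu(B)\le e\,t_0/(pS)$.

### C. Stable Nodes

**Lemma 3.** *Let $g\le m$, $m\ge2$ and $T\ge e^{\lambda m}$, and fix two positions $v,y$. Let $B$ be the event that $v$ is the cut of an $m$-stable node that has an ancestor with cut $y$ and outer side of length at most $g$. Then $\mu(B)\le m^Ce^{-\lambda(m-g)}$.*

*Proof.* Protect $v$, and make the $g$ keys beyond $y$, as far as the range allows, absent at time $\tau$. By then the ancestor has been removed, or its outer side has become longer than $g$. In both cases $B$ cannot recur while $v$ survives. Apply Lemma 2. ∎

**Lemma 4.** *Let $M$ be large, let $T\ge e^{2\lambda M}$, and let $W$ be an interval of $200M$ keys. The event $B$ that no $M$-stable node has its cut strictly inside $W$ satisfies $\mu(B)\le e^{-\lambda M/20}$.*

*Proof.* From any state, we prescribe events that produce such a node.

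*Start.* Let $m=M/1000$. In a window of $4m+4$ keys at the centre of $W$, make the two end keys present and the others absent, and hold the end keys. There is exactly one cut between them. So one half of the window, say the left half, lies in the leaf interval of its end key $z$.

Let $y$ be the middle of that half. Require the next four updates in the window to occur within one time unit and to be Insert$(z+1)$, Insert$(y)$, Delete$(z+1)$, Insert$(y+1)$. They leave an $m$-stable node with cut $y$. All this has probability at least $M^{-C}e^{-4\lambda m}$.

*Stage.* Suppose that $v$ is $m$-stable, with $m<M$, and protect it. Wait for a time $e^{0.76\lambda m}$. Require that every interval of length $3m/4$ in $W$ that avoids the two protected intervals is empty at some moment. By Lemma 1(a), this has conditional probability at least $1/2$. Every remaining ancestor whose cut is within $3m$ of that of $v$ now has an outer side longer than $3m/4$.

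Call an ancestor *close* if its cut is an end of the interval of $v$ and is less than $3m/2$ from the cut of $v$. There are three cases.

- No ancestor is close. Then $v$ is $1.5m$-stable.
- A close ancestor has an outer side of length at least $1.02m$. Its inner side has length at least $2m$, so it is $1.02m$-stable.
- Otherwise, wait for a further time $M^{-C}e^{\lambda m}$, and require that the current outer side of each close ancestor is empty at some moment. This has probability at least $M^{-C'}e^{-0.04\lambda m}$. If the close ancestors are all removed, $v$ is $1.5m$-stable. If one survives, its outer side has absorbed the outer side of the next ancestor, so it is $1.5m$-stable.

Continue with the node obtained, replacing $m$ by $1.02m$ or $1.5m$.

*Total.* After a bounded number of stages the parameter reaches some $m_*\in[M,1.5M]$. The node has moved by less than $1.5\cdot51M$, so everything takes place inside $W$. The total time is $O(e^{0.76\lambda m_*})$. The parameters of the stages of the third kind sum to at most $3M$, so the total probability is at least $M^{-C}e^{-0.124\lambda M}$.

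Finally, protect the last node for a time $2e^{0.95\lambda m_*}$. Partition $B$ according to the most likely of the boundedly many values of $m_*$. Lemma 2 bounds the measure of each part by $M^Ce^{\lambda(0.124-0.19)M}$. ∎

Apply Lemma 4 with $M=N/200$ to a window next to a position $y$, and then Lemma 3 with $g=M/2$. For $T\ge e^{\lambda N/100}$ we obtain
$$\mu\big(y\text{ is the cut of a node with one side}\ge N\text{ and the other}\le N/400\big)\le e^{-\Omega(N)}. \tag{2}$$

### D. Uncles and Nephews

The *uncle* of a node is the sibling of its parent.

**Lemma 5.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $\ell$, all $T\ge e^{\lambda(1/2-c)\ell}$ and every interval $I$ of length $\ell$. Outside a set of $\mu$-measure $e^{-c\ell}$, if $I$ is the interval of a node, then this node and its children are internal, and no grandchild is longer than its uncle by more than $\eta\ell$. In particular, both sides have length at least $(1/3-\eta)\ell$.*

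*Proof.* We may discard events of measure $e^{-\Omega(\ell)}$, and we may fix the positions of boundedly many cuts. By Lemma 4 and (2), we may assume that the node, its children and its grandchildren are internal, with all sides at least $c_0\ell$ for an absolute $c_0>0$.

Fix $\kappa$ much smaller than $\eta$ and $c_0$, and take $c\le\kappa$. Below, comparisons of lengths and exponents hold up to $O(\kappa\ell)$.

Only the shorter side can be the uncle in a violation. Say it is the left side. Let $b$ be the right child and let $v$ be the left child of $b$. The three cuts divide $I$ into pieces of lengths $g,l,r,\theta$, from left to right, where $l$ and $r$ are the sides of $v$.

By Lemma 3, we may assume that the ancestors at the ends of $I$ have outer sides of length at least $g$. We can therefore keep both ends of $I$ in place for a time $e^{\lambda g}$ at polynomial cost.

Suppose that $\theta>g$. Empty the piece $g$ at time $\tau$, holding a key in each other piece. Then protect $b$, whose sides are now $g+l+r$ and $\theta$. Lemma 2 bounds the measure of the configuration by $e^{-\lambda\min(l+r,\theta-g)}$. We may thus assume that $\theta\le g$. The same argument at $b$ allows us to assume that $l\le\theta$.

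It remains to exclude $l+r>g+\eta\ell$. We empty one of the pieces $g,\theta$ at time $\tau$. We then protect $v$ while waiting for the other piece to become empty. Finally we protect $v$ with its new sides $g+l$ and $r+\theta$. From time $\tau$ on, the original configuration cannot recur while $v$ survives.

If $g+l\le r+\theta$, empty $g$ first and wait for $e^{\lambda\min(r,\theta)}$. In Lemma 2, $\lambda^{-1}\ln(pS)$ is
$$-g+(\min(r,\theta)-\theta)+(g+l)=\min(l+r-\theta,\ l).$$
Otherwise, empty $\theta$ first and wait for $e^{\lambda l}$. The exponent is
$$-\theta+(l-g)+(r+\theta)=l+r-g .$$
Both exponents are $\Omega(\ell)$. ∎

## V. Position of the Root

Lemma 5 places the root in the middle third. This section places it at the centre.

### A. Weights

An *experiment* is a sequence of instances. Each instance has a key range of size $\ell$, a split rule, a law for a nonempty initial tree and a horizon $T$, with $\ell\to\infty$ and $\ln T\sim\lambda\ell/2$. Here $\mu$ is the occupation measure of the process killed when the tree becomes empty. Throughout this section, lengths and positions are divided by $\ell$.

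A *pattern* $P$ prescribes the cuts of a bounded set of internal nodes that is closed under taking parents. We identify it with the set of trees that display it. Its cuts divide the range into *cells*. Each cell is a side of a prescribed node, called its *parent*.

Along the experiment, the shape of a pattern is fixed and its cuts converge. Let $s(P)$ be the limiting length of its shortest cell, and define its *weight* by
$$w(P)=\lim\frac{\ln\mu(P)}{\lambda\ell}\le0 .$$
We pass to subsequences whenever a limit is needed. This does not change limits already defined.

By Lemma 1(c), the total mass of $\mu$ is at least $\ell^{-C}$. There are only polynomially many patterns of a given shape. Together with Lemma 5, applied level by level, this gives the following property.

> **(W)** Patterns of weight 0 exist, and each can be extended to any fixed depth with weight 0. In such a pattern every node has at least a third of its length on each side, and no node is longer than its uncle.

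Let $J$ be a cell, let $v$ be the cut of its parent, and let $J'$ be the cell that touches $J$ at $v$. Removing the parent merges $J$ with $J'$ and gives a pattern $P-J$. Splitting the merged cell at a position $y\ne v$ then gives a pattern $P^y$.

**Lemma 6.** *For patterns whose cells have positive length:*

*(a) If the sibling of $J$ is not a cell, then $w(P-J)\ge w(P)-|J|+s(P-J)$.*

*(b) $w(P^y)\ge w(P)-|J|-|J'|+s(P^y)$.*

*(c) If $I$ is a cell and $s(P)\ge|I|/2$, there is an experiment $Y$ on the range $I$ with the following property. For every pattern $Q$ of $Y$, the pattern $P+Q$ obtained by placing $Q$ in $I$ satisfies $w(P+Q)\ge w(P)+|I|\,w_Y(Q)$.*

*Proof.* (a) Empty $J$ at time $\tau$ while holding a key in every other cell. By Lemma 1(c), we can then keep all cells of $P-J$ nonempty for a time $e^{\lambda\ell(s(P-J)-o(1))}$ at polynomial cost. The two patterns are disjoint, because they give different cuts to the node whose interval was that of the parent. Apply Lemma 2.

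(b) Hold one key in every cell other than $J$, and make all other keys of $J\cup J'$ absent. The merged cell is now a single leaf. At most three further updates, of polynomial cost, leave in it exactly the two keys next to $y$. This forces the cut $y$ under any split rule. Conclude as in (a).

(c) Let $\rho$ be the law of the subtree on $I$ under $\mu(\cdot\mid P)$, and let $p^I_t$ be the killed kernel on $I$. The pattern $P$ persists while all its cells stay nonempty. By (1), independence and Lemma 1(c),
$$\mu(P+Q)\ge\ell^{-C}e^{-\beta t}\mu(P)\,\rho p^I_t(Q),\qquad \beta=T^{-1}+\ell^Ce^{-\lambda m},$$
where $m$ is the number of keys in the shortest cell. Define $T'$ by $1/T'=2\beta+e^{-\lambda\ell|I|/2}$, so that $\ln T'\sim\lambda\ell|I|/2$. Multiply the inequality by $e^{\beta t}e^{-t/T'}/T'$ and integrate over $t$. The experiment with initial law $\rho$ and horizon $T'$ has the required property. ∎

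The *cost* of an experiment is
$$\chi=-w(\text{the root has cut }\lfloor\ell/2\rfloor\text{ or }\lceil\ell/2\rceil).$$
Let $E$ be the supremum of the costs of all experiments. Lemma 6(b), applied to a root of weight 0, shows that $E\le1/2$. By Lemma 6(c), a cell $I$ with $s(P)\ge|I|/2$ can be split at its centre for a loss in weight of at most $|I|E$.

A root position $x$ of weight 0 is *dominant*, and $u=|x-1/2|$ is its *bias*. By reflection and (W), we may take $1/3\le x\le1/2$. We shall prove that $E=0$, and then that every bias is 0.

### B. Moving a Cut

Lemma 6(b) pays for all of $J'$. It is cheaper to split $J'$ first and remove its pieces one at a time.

Let $a=|J'|$. Let $\delta\ne0$ be the signed distance from $v$ to $y$, counted positive towards $J$. Let $H$ be the minimum of $|J|-\delta$ and the lengths of the cells other than $J$ and $J'$.

**Lemma 7.** *If $|J|\ge a/2$ and $H\ge a/2$, then*
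$$w(P^y)\ge w(P)-|J|+s(P^y)-\Lambda,$$
*where $\Lambda$ may be taken as follows.*

*(a) $\Lambda=(a/3-\delta)^+$, if $a\le9\delta$ and $H\ge\min(2a/3,\ a/3+\delta)$.*

*(b) $\Lambda=2(a-a_K)E+a_K+K(-\delta)^+$, for any $K\ge1$ with $a_K=2^{-K}a>-\delta$. In particular, $\Lambda=2aE$ if $\delta>0$.*

*(c) $\Lambda=(2a-3\delta)E$, if $0<3\delta\le2a$ and $H\ge2a/3$.*

*Proof.* Split $J'$ repeatedly, each time splitting the part next to $v$. The $k$-th split divides a length $a_{k-1}$ into a near part $a_k$ and a far part $r_k$, with $a_0=a$. Suppose that $K$ such splits lose weight at most $\kappa$, and that $r_1\ge\dots\ge r_K$.

Apply Lemma 6(b) to $J$ and the last near part. Then remove $r_K,\dots,r_1$, in this order, by Lemma 6(a). The result is $P^y$. Just before $r_k$ is removed, the shortest cell has length $\min(r_k,a_k+\delta,H)$. We may therefore take
$$\Lambda=\kappa+a_K+\sum_{k=1}^K\big(r_k-\min(a_k+\delta,H)\big)^+. \tag{3}$$

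(a) Take the splits from a pattern of weight 0 in the experiment that Lemma 6(c) gives on $J'$. Then $\kappa=0$. By (W), the $r_k$ are nonincreasing and $a_k/a_{k-1}\in[1/3,2/3]$. The $k$-th term of (3) is at most $(r_k-a_{k-1}/3-\delta)^+$. Moreover,
$$(r_k-a_{k-1}/3-\delta)^++(a_k/3-\delta)^+\le(a_{k-1}/3-\delta)^+ .$$
Indeed, each term on the left is at most the right side. If both are positive, their sum is
$$2r_k/3-2\delta\le4a_{k-1}/9-2\delta\le a_{k-1}/3-\delta .$$
Sum over $k$ and let $K\to\infty$.

(b) Make every split central. Then $\kappa\le2(a-a_K)E$, and each term of (3) is $(-\delta)^+$. For $\delta>0$, let $K\to\infty$.

(c) Split centrally until the near part has length $a'\le3\delta$, and continue as in (a). The terms of (3) vanish. Also $a'\ge3\delta/2$, so $\kappa\le(2a-3\delta)E$. ∎

Let $x$ be dominant with $u>0$. Taking for $J$ the longer side of the root and for $y$ the centre gives a first bound:
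$$\chi\le u+\Lambda,\qquad a=x,\quad\delta=u,\quad H=1/2. \tag{4}$$

### C. Reaching the Centre

Let $P(x,\theta)$ be the pattern whose root has cut $x$ and whose right child has cut $1-\theta$.

**Lemma 8.** *Let $1/4\le\theta\le1/3\le x\le1/2$ with $\theta<x$. Then*
$$\chi\le-w(P(x,\theta))+(2\theta+x-1)+(1-2\theta)E+\Lambda' .$$
*One may take $\Lambda'=2(1-x-\theta)E$. If $1+8\theta\le10x$, one may instead take $\Lambda'=(1-4x+2\theta)^+/3$.*

*Proof.* Apply Lemma 7 to the leftmost cell, with $y$ the exact mirror image of the cut $1-\theta$. Here $a=1-x-\theta$, $\delta=x-\theta$ and $H=\theta$. We have $2a/3\le H$ if $x\ge3/8$, and $a/3+\delta\le H$ if $x\le3/8$. Parts (b) and (a) give the two values of $\Lambda'$.

The new pattern has cells $\theta,\,1-2\theta,\,\theta$ and weight at least $w(P(x,\theta))-x+\theta-\Lambda'$. Since $\theta\ge1/4$, we can split its middle cell centrally, for a loss of at most $(1-2\theta)E$. The new cut is a centre of the whole range.

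Now remove the right cell and then the left cell by Lemma 6(a). The two steps add $-\theta+(1/2-\theta)$ and $-\theta+1/2$ to the bound on the weight. Only the central cut remains. ∎

We can also start from $P(x,z)$, where $z/(1-x)\in[1/3,2/3]$ and $z\ne1/4$. Move the second cut to $3/4$ by applying Lemma 7 to the rightmost cell, and then use Lemma 8 with $\theta=1/4$. With $u=1/2-x$, this gives
$$\chi\le-w(P(x,z))+\delta+\Lambda-u+E/2+\Lambda'. \tag{5}$$
Here $\Lambda$ has parameters $a=1-x-z$, $\delta=z-1/4$ and $H=1/4$. We may take $\Lambda'=(3/2-4x)^+/3$, which vanishes for $x\ge3/8$.

**Lemma 9.** *An experiment that has a dominant position of bias at least $1/8$ has cost at most $E/2$.*

*Proof.* Here $1/3\le x\le3/8$. By (W), some $P(x,z)$ has weight 0, with $z\le x$ and $1-x-z\le x$. In particular, $z\ge1/4$.

Suppose that $z\le1/4+x/8$. Then $1+8z\le10x$, and Lemma 8 gives
$$\chi\le E/2+\max\big(2z+x-1,\ (8z-x-2)/3\big)\le E/2 .$$

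Otherwise $\delta>x/8$ and $a\le3/8\le9\delta$ in (5), so Lemma 7(a) applies. Since $\Lambda'-u=-x/3$, we get
$$\chi\le E/2+\max(\delta,a/3)-x/3 .$$
Finally, $a\le x$ and $\delta\le x-1/4\le x/3$. ∎

### D. Solving the Recursion

**Lemma 10.** $E=0$.

*Proof.* Suppose that $E>0$. The set of pairs (cost, bias of a dominant position) over all experiments is closed. To see this, take a sequence of experiments and choose one sufficiently late instance from each; these instances form an experiment.

We can therefore choose an experiment of cost $E$ with a dominant position $x=1/2-u$ whose bias is the largest among all experiments of cost $E$. By Lemma 9, $u<1/8$.

*Case 1: $1/10<u<1/8$.* Inequality (4) with Lemma 7(a) gives $E\le x/3<2/15$.

Split the right side of the root centrally, for a loss of at most $(1/2+u)E$. In (5) we then have $\delta=u/2$ and $a=1/4+u/2\le6\delta$. Hence
$$u(1/2-E)\le\Lambda .$$
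The left side exceeds $1/30$. We use (3) to show that $\Lambda=1/40$ is admissible. Let $Y$ be the experiment on $J'$.

If $Y$ has a dominant position of bias at least $1/8$, make the first split central. By Lemma 9, this loses at most $aE/2<1/40$. Since $a/2\le3\delta$, continuing as in Lemma 7(a) loses nothing more.

Otherwise, take all splits from a pattern of weight 0 in $Y$, so that $3a/8<a_1<5a/8$ and $r_1\le H$.

- If $a_1\le a/2$, only the first term of (3) can be positive, and it is at most $a/4-\delta$.
- If $a_1>a/2$, the first term vanishes, and the others sum to at most $(a_1/3-\delta)^+\le a/4-\delta$.

Since $a/4-\delta=1/16-3u/8<1/40$, this case is impossible.

*Case 2: $u\le1/10$.* Let $Y$ be the experiment that Lemma 6(c) gives on the right side of the root, and let $\chi_Y$ be its cost. Lemma 8 with $\theta=(1-x)/2$ and $\Lambda'=(2-5x)^+/3=0$ gives
$$E\le(1-x)\chi_Y+xE .$$
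Thus $\chi_Y=E$. By the choice of $u$, a dominant position of $Y$ has bias at most $u$. It gives a pattern $P(x,z)$ of weight 0 with $|z-(1-x)/2|\le(1-x)u$. In the notation of (5),
$$-u^2\le\delta\le u+u^2,\qquad a=1/4+u-\delta\le0.36 .$$

If $\delta=0$, Lemma 8 gives $E\le E/2-u$, which is false. So $\delta\ne0$, and hence $u>0$.

We record two bounds. Inequality (4) with Lemma 7(c) gives $E\le u+(1-5u)E$, so $E\le1/5$. Inequality (5), applied after a central split of the right side and with $\Lambda=2aE$ for that split, gives $E\le(2(1-x)+1/2)E-u/2$. So $u\le1.4E$.

We return to the pattern $P(x,z)$ of weight 0. If $\delta>0$, then (5) with Lemma 7(c) gives
$$0\le\delta-u+(2u-5\delta)E .$$
The right side is affine in $\delta$. At $\delta=0$ it equals $-u(1-2E)<0$. At $\delta=u+u^2$ it equals $u^2-(3u+5u^2)E<0$. This is a contradiction.

If $\delta<0$, choose $K$ with $u/8<a_K=2^{-K}a\le u/4$. Then $a_K>u^2\ge|\delta|$ and $K<\log_2(2.88/u)$. Inequality (5) with Lemma 7(b) gives
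$$0\le(1-2E)(a_K-u)+(K-1+2E)|\delta|\le u\Big[-0.45+u\big(\log_2(2.88/u)-0.6\big)\Big].$$
The bracket increases on $(0,1/10]$ and is less than $-0.02$ at $1/10$. This is again a contradiction. ∎

**Lemma 11.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $\ell$, every split rule and every initial law, the killed process on $\ell$ keys with horizon $e^{\lambda(1/2-\gamma)\ell}$ satisfies*
$$\mu(\text{the root is }\varepsilon\text{-unbalanced})\le e^{-\gamma\ell}.$$

*Proof.* Otherwise, counterexamples with $\gamma\to0$ and $\ell\to\infty$ form an experiment with a dominant position of bias $u\ge\varepsilon$. Since $E=0$, we can split the longer side of the root centrally without loss. We can also take $\Lambda=\Lambda'=0$ in (5), by Lemma 7(b) and the first choice in Lemma 8. As $\delta=u/2$, we get $\chi\le-u/2$. But costs are nonnegative. ∎

## VI. Depth Estimation

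Lengths are again counted in keys.

### A. From the Root to Every Node

*Proof of Theorem 2.* Take $\gamma$ from Lemma 11, and put $h=(1-\gamma)\ell/2$. Call $I$ *guarded* if it is the interval of a node and the ancestors at its ends have outer sides longer than $h$.

If $I$ is the interval of a node but is not guarded, one of its ends is the cut of a node with one side at least $\ell$ and the other at most $h$. This has measure $e^{-\Omega(\ell)}$. When the long side is at least $200\ell$, use (2). Otherwise, use Lemma 5 and a union bound over the interval of that node.

Divide $[0,T]$ into periods of length $S=e^{\lambda(1/2-\gamma)\ell}$. Call a period *disturbed* if $I$, or one of the intervals of $h$ keys next to $I$ within the range, is empty at some time in it. By Lemma 1(b), a period is disturbed with probability $O(\ell e^{-\lambda\gamma\ell/2})$.

Consider the first time in a period at which $I$ is guarded. Unless the period is disturbed, the subtree on $I$ follows the killed process from then until the end of the period. By the strong Markov property and Lemma 11, that killed process has an $\varepsilon$-unbalanced root for an expected time of at most $Se^{1-\gamma\ell}$ in the period. Summing over the periods proves the first statement.

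For the steady state, start from it and take $T$ large. A union bound over the at most $R^2$ intervals excludes $\varepsilon$-unbalanced nodes longer than $C\ln R$. With $\varepsilon=1/4$, lengths decrease geometrically along every path until they reach $C\ln R$. At most $C\ln R$ further nodes follow. ∎

To prove Theorem 1, put
$$N=\min\big(R,\lfloor\ln T/(200\lambda)\rfloor\big),\qquad M=500N .$$
Both are $\Theta(L)$. If $N<R$, then $T\le e^{\lambda M/2}$. Expectations below include a uniform time in $[0,T]$.

### B. Upper Bound

Fix a key $k$ and $\varepsilon\in(0,1/2)$. We count the nodes on the search path of $k$ in three groups.

*Short nodes.* These have length at most $N$. Let $\ell_*$ be the largest length of an $\varepsilon$-unbalanced short node on the path, or 0 if there is none. At most $\ell$ intervals of length $\ell$ contain $k$, so Theorem 2 gives
$$\mathbb E\,\ell_*\le\ell_0+\sum_\ell\ell^2e^{-c\ell}=O(1).$$
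Above that node, the length of short nodes shrinks by a factor at most $1/2+\varepsilon$ at each step. From it on, there are at most $\ell_*$ nodes. The expected number of short nodes is therefore at most
$$\frac{\ln N}{-\ln(1/2+\varepsilon)}+O(1). \tag{6}$$

If $N=R$, there are no other nodes. Assume now that $N<R$.

Divide the range into blocks of $3M$ keys, ignoring a remainder. Suppose that the highest priority of a block lies in its middle third, and that no interval of $M$ keys in the block is ever empty during $[0,T]$. That priority then belongs to an initial node that survives the whole run. Call it an *anchor*.

By Lemma 1(b), each block has an anchor with probability at least $1/4$, independently of the other blocks. Let $G$ be the least distance within which there is, on each side of $k$, an anchor or an end of the range. Then $G/M$ has an exponential tail. Put $\Delta=\max(4M,G^2/M)$, so that $\mathbb E\,\Delta=O(M)$.

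*Long nodes with cuts within $\Delta$ of $k$.* Consider those whose sides both exceed $N/800$. On each side of $k$, their cuts are more than $N/800$ apart. So their expected number is $O(\mathbb E\,\Delta/N+1)=O(1)$.

By (2) and the Cauchy–Schwarz inequality, the expected number of the others is at most
$$\sum_y e^{-\Omega(N)}\,\mathbb P(\Delta\ge|y-k|)^{1/2}=O(Me^{-\Omega(N)})=O(1).$$

*Nodes with cuts at a distance $d>\Delta$ from $k$.* Such a node is an ancestor of an anchor within $G\le\sqrt{dM}$ of $k$. Nodes never gain ancestors, so it was an ancestor of that anchor at time 0. Its priority is thus the highest in a fixed set of at least $d-\sqrt{dM}-1$ keys. The expected number of these nodes is at most
$$2\sum_{4M<d\le R}\frac1{d-\sqrt{dM}-1}=2\ln(R/L)+O(1).$$

Add the three groups and let $\varepsilon\to0$ in (6). This proves the upper bound of Theorem 1.

### C. Lower Bound

We count two disjoint groups of nodes on the search path of $k$.

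*Distant nodes.* Assume that $N<R$, since otherwise $\ln(R/L)=O(1)$. Take a key $j$ at distance $d>4M$ from $k$, and put $g=\lceil\sqrt{dM}\rceil$. Consider the window from $k$ to the $g$-th key beyond $j$, and assume that it lies in the range.

With probability $1/(d+g+1)$, the key $j$ has the highest priority in this window. In that case $j$ gives an initial node that stays on the path of $k$ during the whole run, unless one of the two intervals of $g$ keys next to $j$ is empty at some time. By Lemma 1(b), the exception has probability $O(ge^{-\lambda g/2})$, and these probabilities sum to $O(1)$ over $d$.

Summing over $j$ gives at least $\ln(k/M)+\ln((R+1-k)/M)-O(1)$ nodes in expectation. The average over $k$ is $2\ln(R/L)-O(1)$.

*Nearby nodes.* Divide the range into blocks of between $\min(M,R)$ and $2M$ keys. Let $d(k)$ count the nodes on the path of $k$ whose cuts lie strictly inside the block of $k$. Let $f(k)$ be the length of the leaf whose interval contains $k$, with $f(k)=R$ for the empty tree.

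The cuts inside a block form a binary tree. Kraft's inequality gives $\sum_k2^{-d(k)}/f(k)\le1$ over the block. By Jensen's inequality, the average of $d(k)+\log_2f(k)$ is at least $\log_2\min(M,R)$.

A leaf interval contains only one present key, and the key set is stationary, so $\mathbb E\log_2f(k)=O(1)$. The nearby nodes thus contribute at least $\log_2L-O(1)$.

This proves the formula of Theorem 1. For fixed $R$ and $T\to\infty$, the time averages converge to the steady state, which gives the second statement. ∎

With a single block, the last argument shows that any external tree on a stationary key set has expected mean depth at least $\log_2R-O(1)$. The steady state is therefore asymptotically optimal.

## VII. Conclusion

Under uniform random updates applied one at a time, an external search tree reaches asymptotically optimal mean depth without rotations or balance information. The time-averaged depth moves from $2\ln R$ to $\log_2R$ linearly in $\ln\ln T$, up to the error in Theorem 1. Runs of polynomial length therefore keep the depth of the random permutation model to leading order, although the tree is still far from its steady state.

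Our proof gives no rate for the $o(1)$ term, and it is open whether the steady-state depth is $\log_2R+O(1)$. We have not treated skewed key distributions, or the effect of overlapping updates on the shape.
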